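# Nearly Tight Space Bounds for Streaming Shell Fitting in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the space needed to approximate the minimum-width shell around a $k$-flat over a one-pass, insertion-only stream of points in $\mathbb{R}^d$, for fixed $d\ge 2$ and $0\le k<d$. Let $M(\varepsilon)$ be the largest number of pairs, each a point of the unit cube and a $k$-flat through it, in which every point is at distance at least $\varepsilon$ from all the other flats. We show that $\Omega(M(\varepsilon))$ bits are necessary and that $M(\varepsilon)\log^{O(1)}(1/\varepsilon)$ real words suffice. For hyperplanes we prove that $M(\varepsilon)=\varepsilon^{-(d+1)/2+o(1)}$ in every dimension, extending a theorem known in the plane. For cylindrical shells the exponent of $1/\varepsilon$ lies between $d-1/d$ and $d$, whereas the lifting technique gives $\Theta(d^2)$; its exact value remains open for $d\ge3$. For spherical shells the bound is $\Theta(1/\varepsilon^d)$, which contradicts a previously stated bound for planar annuli.

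## 1 Introduction

An $\varepsilon$-kernel of a point set is a subset that preserves its width in every direction up to a factor $1-\varepsilon$. Agarwal, Har-Peled, and Varadarajan [1] introduced kernels as a common tool for shape fitting. After work of Chan [9] and of Agarwal and Yu [2], Zarrabi-Zadeh [19] showed how to maintain one over a stream in $\mathbb{R}^d$ using $O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$ space. This is within a logarithm of the size of the kernel itself.

Among the main applications of kernels are the *shell* problems. A shell around a $k$-flat $L$ is the set of points whose distance from $L$ lies in an interval $[r,R]$, and its width is $R-r$. We seek a shell of minimum width that contains the input. The case $k=0$ is the annulus or spherical shell, $k=1$ is the cylindrical shell, and $k=d-1$ is a pair of parallel slabs of equal width.

These problems reduce to kernels by lifting [1]. Squared distances become linear functions in a space of higher dimension, and an $\varepsilon^2$-kernel is maintained there. For $k\ge1$, the resulting space bound has an exponent quadratic in $d$. The optimality of the kernel algorithm says nothing about whether this cost is necessary.

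**Our Results.** We show that the space complexity of shell fitting is governed by an extremal problem that arose in work on Heilbronn's triangle problem [11]. With $M(\varepsilon)$ as in the abstract, we prove the following for all fixed $d\ge2$ and $0\le k<d$.

- A deterministic algorithm approximates the width of the stream around *every* $k$-flat using $O(M(\varepsilon)\log^{2d+4}(1/\varepsilon))$ words (Theorem 4). Estimating only the minimum width requires $\Omega(M(\varepsilon))$ bits, even with randomization (Theorem 5).
- The exponent of $M$ is at least $(d+1)(d-k)/(d-k+1)$ (Theorem 2) and at most $d$.
- The lower bound is the true exponent for $k=0$, which is easy, and for $k=d-1$ (Theorem 6).

Table 1 lists the consequences. For $1\le k\le d-2$ we characterize the space in terms of $M$, but we do not determine the exponent.

**Table 1.** Exponents of $1/\varepsilon$ in the streaming space, ignoring factors $\varepsilon^{o(1)}$. The entry $3-\gamma$, with $\gamma>0$ an absolute constant, uses [17].

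| Shell | Lifting and [19] | Upper bound, here | Lower bound, here |
|---|---|---|---|
| Spherical | $d$ | $d$ | $d$ |
| Cylindrical, $d=2$ | $4$ | $3/2$ | $3/2$ |
| Cylindrical, $d=3$ | $8$ | $3-\gamma$ | $8/3$ |
| Cylindrical, $d\ge4$ | $d(d+3)/2-1$ | $d$ | $d-1/d$ |
| Around a hyperplane | $d(d+3)/2-1$ | $(d+1)/2$ | $(d+1)/2$ |

The hyperplane case has a simple interpretation. An $\varepsilon$-kernel preserves the two endpoints of every one-dimensional projection. For a factor $\varepsilon^{-1-o(1)}$ more space, one can preserve every such projection *entirely*, in Hausdorff distance, and this is optimal (Corollary 3).

The lower bound also corrects a remark in [19], where $O((1/\varepsilon)\log(1/\varepsilon))$ space is claimed for the planar minimum-width annulus. A lifted kernel of that size controls the difference of the squared radii. For the difference of the radii, $\Omega(1/\varepsilon^2)$ points must be stored. The main theorem of [19] is not affected, and we use it below.

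For lines in the plane, Cohen, Pohoata, and Zakharov [11] proved $M(\varepsilon)\le\varepsilon^{-3/2-o(1)}$. Pohoata [18] matched this exponent using number fields, building on Hunter *et al.* [15]. Theorem 2 generalizes his construction, and Theorem 6 extends the upper bound of [11] to all dimensions. We are not aware of an earlier proof of Theorem 6 for $d\ge3$, or of an earlier link between these questions and streaming.

## 2 Preliminaries

Throughout, $d$ and $k$ are fixed, hidden constants may depend on them, and accuracy parameters are small. Algorithms run on a real RAM. Point sets are finite, and flats have dimension $k$.

Let $d_L(p)$ be the distance from $p$ to a flat $L$. We write
$$w(P,L)=\max_P d_L-\min_P d_L,\qquad \mu(P)=\inf_L w(P,L).$$
A subset $Q\subseteq P$ is an *$\varepsilon$-shell kernel* of $P$ if, for every $L$,
$$\max_Q d_L\ge\max_P d_L-\varepsilon\, w(P,L),\qquad \min_Q d_L\le\min_P d_L+\varepsilon\, w(P,L).$$
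Then $(1-2\varepsilon)\mu(P)\le\mu(Q)\le\mu(P)$. A union of $\varepsilon$-shell kernels is an $\varepsilon$-shell kernel of the union, and errors add under composition.

A family of pairs $(p_i,L_i)$ with $p_i\in L_i\cap[0,1]^d$ is *$\delta$-separated* if $d_{L_i}(p_j)\ge\delta$ for all $i\ne j$. Let $M(\delta)$ be the largest size of such a family. Its points are $\delta$ apart, so $M(\delta)=O(\delta^{-d})$. Cutting the cube into $\lceil\lambda\rceil^d$ subcubes and enlarging the fullest one gives
$$M(\delta/\lambda)\le\lceil\lambda\rceil^d M(\delta)\qquad(\lambda\ge1).\tag{1}$$

We use the following result.

**Theorem 1 (Zarrabi-Zadeh [19])** *For fixed $D$, a subset of a stream in $\mathbb{R}^D$ that retains a fraction $1-\varepsilon$ of the width in every direction can be maintained in $O(\varepsilon^{-(D-1)/2}\log(1/\varepsilon))$ space, with update time polynomial in $1/\varepsilon$.*

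From now on $D=d(d+3)/2$, and $\varphi(p)\in\mathbb{R}^D$ lists the monomials of degree one and two in $p$. Each $d_L^2$ is an affine function of $\varphi(p)$. Put $K(P)=\operatorname{conv}(\varphi(P)-\varphi(P))$. The *range* of a function on a set is its maximum minus its minimum.

**Lemma 1** *Fix $L$. Let $r$ and $R$ be the minimum and maximum of $d_L$ on $P$, and let $w=R-r$.*

*(a) If $p,q\in P$ and $\varphi(p)-\varphi(q)\in\beta K(P)$ with $\beta\le1$, then $|d_L(p)-d_L(q)|\le\sqrt\beta\,w$.*

*(b) Suppose $Q\subseteq P$ retains a fraction $1-\delta$ of the range of $d_L^2$. Then $\max_Q d_L\ge R-2\delta w$. If $r\ge R/2$, then also $\min_Q d_L\le r+2\delta w$. If $\delta=1/2$, then $w(Q,L)\ge w/4$ for any $r$.*

**Proof:** We may assume $w>0$. For (a), let $s=|d_L(p)-d_L(q)|$. Then
$$s(s+2r)\le|d_L(p)^2-d_L(q)^2|\le\beta w(w+2r),$$
which fails if $s>\sqrt\beta\,w$.

For (b), let $r'$ and $R'$ be the extremes of $d_L$ on $Q$. Both $R^2-R'^2$ and $r'^2-r^2$ are at most $\delta w(R+r)$. Divide the first by $R+R'\ge(R+r)/2$. If $r\ge R/2$, divide the second by $r'+r\ge(R+r)/2$. Finally, $\delta=1/2$ gives $2R(R'-r')\ge R'^2-r'^2\ge wR/2$. □

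## 3 Large Separated Families

For $k=0$, a grid shows that $M(\delta)=\Theta(\delta^{-d})$. For larger $k$ we follow Pohoata [18] and place the points on a level set of the trace of a quadratic polynomial over a totally real field. The device of lifting along tangents, in the plane and in higher dimensions, appears in [15]. To handle codimension $c$, we use the $c$ digits of a coordinate as slopes.

**Theorem 2** *Let $c=d-k$. For every fixed $\gamma>0$, we have $M(\delta)=\Omega(\delta^{-(d+1)c/(c+1)+\gamma})$.*

**Proof:** Assume $k\ge1$. Fix a totally real number field of degree $n\ge2/\gamma$, with ring of integers $\mathcal O$ and embeddings $\sigma_1,\dots,\sigma_n$. Constants in this proof may depend on the field. The *height* of $\alpha\in\mathcal O$ is $\max_i|\sigma_i\alpha|$. There are $\Theta(H^n)$ elements of height at most $H$, for $H\ge1$.

Fix a $\mathbb Z$-basis of $\mathcal O$ and a large integer $A$. A *digit* is an element whose coordinates in this basis lie in $\{0,\dots,A-1\}$. Consider all pairs $(a,z)$ in which $a$ is a $c\times k$ matrix of digits, with rows $a_1,\dots,a_c$, and $z\in\mathcal O^c$ has entries of height at most $A^{c+1}$. There are $\Theta(A^{nc(d+1)})$ such pairs. Define
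$$x=\sum_{i=1}^cA^{i-1}a_i\in\mathcal O^k,\qquad \Phi(a,z)=\operatorname{Tr}\Big(x\cdot x-2\sum_{i=1}^cA^{i-1}z_i\Big).$$
The vector $x$ determines $a$, and its entries have height $O(A^c)$. The integer $\Phi$ has absolute value $O(A^{2c})$. We keep $\Omega(A^{nc(d+1)-2c})$ pairs with the same value of $\Phi$.

Take two distinct kept pairs $(a,z)$ and $(a',z')$. Let $t=x'-x$ and $e=z'-z-at$. If $e=0$, then
$$0=\Phi(a',z')-\Phi(a,z)=\operatorname{Tr}(2x\cdot t+t\cdot t-2x\cdot t)=\sum_i\|\sigma_it\|^2.$$
This gives $t=0$, so the pairs coincide, a contradiction. Hence some entry of $e$ is a nonzero algebraic integer of height $O(A^{c+1})$. Its norm is at least $1$ in absolute value, so its image under $\sigma_1$ has absolute value $\Omega(A^{-(c+1)(n-1)})$.

To each kept pair assign the point $(\sigma_1x,\sigma_1z)\in\mathbb{R}^k\times\mathbb{R}^c$ and the flat through it with direction $\{(s,(\sigma_1a)s):s\in\mathbb{R}^k\}$. Divide the first $k$ coordinates by $A^c$ and the others by $A^{c+1}$. The points now lie in a bounded cube, and the flats are graphs of bounded slope. Every point is therefore at distance $\Omega(A^{-(c+1)n})$ from all the other flats. Rescale to the unit cube and choose $A=\Theta(\delta^{-1/((c+1)n)})$. The exponent obtained is at least $(d+1)c/(c+1)-2/n$. □

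## 4 Static Shell Kernels

As in approximation algorithms for the annulus [8], we treat narrow shells ($r\ge R/2$) and wide shells separately. Narrow shells are handled by a standard combination of Fekete points and Chebyshev polynomials; compare [3, 6].

**Lemma 2** *Every $P\subset\mathbb{R}^d$ has a subset of size $O(\delta^{-d/2}\log^d(1/\delta))$ that retains a fraction $1-\delta$ of the range of every quadratic polynomial.*

**Proof:** Let $n=\lceil C\delta^{-1/2}\log(1/\delta)\rceil$ for a large constant $C$. The polynomials of degree at most $2n$, restricted to $P$, form a space of dimension $N=O(n^d)$. Choose $N$ points $Q\subseteq P$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, $\max_P|f|\le N\max_Q|f|$ for every $f$ in this space.

If a quadratic $q$ maps $Q$ into $[-1,1]$, then $|T_n(q)|\le N$ on $P$, where $T_n$ is the Chebyshev polynomial. Since $T_n(1+\delta)\ge(1+\sqrt\delta)^n/2>N$, we get $|q|\le1+\delta$ on $P$. Translating and scaling $q$ proves the lemma. □

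Separated families enter through the wide shells.

**Lemma 3** *Every $P\subset[0,1]^d$ has a subset $Q$ of size $O(M(\delta)\log(1/\delta))$ such that each flat through a point of $P$ passes within distance $\delta$ of $Q$.*

**Proof:** Consider the sets $T=\{q\in P:d_L(q)<\delta\}$, where $L$ passes through a point of $P$. For each distinct set $T$, fix such a flat $L_T$ and such a point $p_T\in L_T\cap P$. We need a hitting set for this system. The system is semialgebraic of constant complexity, so its VC-dimension is bounded. By the $\varepsilon$-net theorem [14], it has a hitting set of size $O(\tau\log(2\tau))$, where $\tau$ is the fractional hitting number.

By duality, there are weights $\nu_T\ge0$ of total $\tau$ with $\sum_{T\ni q}\nu_T\le1$ for each $q\in P$. Pick each $T$ independently with probability $\nu_T/2$. Discard a picked $T$ if $p_T$ belongs to another picked set. Given that $T$ is picked, this happens with probability at most $1/2$. Thus at least $\tau/4$ sets survive in expectation. The surviving pairs $(p_T,L_T)$ are $\delta$-separated, so $\tau\le4M(\delta)$. □

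**Theorem 3** *Every $P\subset\mathbb{R}^d$ has a $\delta$-shell kernel of size $O(M(\delta)\log(1/\delta))$.*

**Proof:** We may assume that $P$ is full-dimensional. Indeed, the claim is trivial if $|P|\le d+1$. Otherwise we can approximate $P$ by full-dimensional sets and pass to a subsequence on which the indices of the kernel are constant; the defining inequalities hold in the limit.

By John's theorem, some affine map $\Psi$ puts $P$ in the unit cube so that $\operatorname{conv}\Psi(P)$ contains a ball of radius $1/(2d)$. Let $Q_1$ be given by Lemma 2, and let $\Psi(Q_2)$ be given by Lemma 3 for $\Psi(P)$. By Theorem 2, $M(\delta)=\Omega(\delta^{-d/2-1/4})$, so $Q_1\cup Q_2$ has the stated size.

Fix $L$ and use the notation of Lemma 1. By Lemma 1(b), $Q_1$ approximates $R$ within $2\delta w$. It does the same for $r$ unless $r<R/2$, in which case $R<2w$.

In that case, take $p\in P$ with $d_L(p)=r$, and let $L'$ be the flat through $p$ parallel to $L$. For some $q\in Q_2$, the point $\Psi(q)$ is within $\delta$ of $\Psi(L')$. Every vector of length at most $\delta$ lies in $d\delta\operatorname{conv}(\Psi(P)-\Psi(P))$. Hence $q\in L'+d\delta\operatorname{conv}(P-P)$. The orthogonal projection of $P$ along $L$ has diameter at most $2R$, and therefore
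$$d_L(q)\le r+2d\delta R\le r+4d\delta w.$$
Finally, rescale $\delta$ by a constant and use (1). □

## 5 The Main Algorithm

Applying merge-and-reduce [5] to Theorem 3 would make the space depend on the length of the stream. The algorithm of [19] avoids such a dependence by splitting the stream into fat substreams. We use blocks that are fat only up to a small additive error, and we prune them as in a smooth histogram [7]. Within a block, a filter limits the number of points that reach the merge-and-reduce structure; filtering is used for a similar purpose in [12].

The parameters are
$$G=\lceil C\log(1/\varepsilon)\rceil,\qquad\eta=\frac{\varepsilon}{2G},\qquad\delta=\frac{\eta}{8G},\qquad\beta=\frac{\eta^2}{64},\qquad\theta=\frac{\beta}{32D}.$$
The constant $C$ is large enough that $G\ge2D\log_2(2/\theta)+3$.

Let $P_t$ consist of the first $t$ points. Write $K_t=K(P_t)$ and $w_t(L)=w(P_t,L)$. Theorem 1, applied to the lifted stream with accuracy $1/2$, maintains a *frame* $A\subseteq P_t$ of constant size. By Lemma 1(b),
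$$K(A)\subseteq K_t\subseteq2K(A),\qquad w_t(L)/4\le w(A,L)\le w_t(L).\tag{2}$$

The stream is divided into consecutive blocks $1,\dots,b$, with $b=0$ initially. Block $i$ starts at a time $a_i$. It stores the frame $A_i$ of that time and a binary counter with at most one point set at each level. The union of these sets is $S_i$.

The operation $\mathrm{Add}(i,q)$ puts $\{q\}$ at level $0$ of the counter of block $i$. Whenever a level has two sets, they are replaced by a $\delta$-shell kernel of their union at the next level.

A point $q$ *escapes* a set $S$ if, for some $L$, the value $d_L(q)$ is more than $\eta\,w(A,L)$ away from the interval $[\min_Sd_L,\max_Sd_L]$.

> **Insert**$(p)$:
> 1. Update the frame $A$ with $p$.
> 2. Set $b\leftarrow b+1$, start block $b$ with $A_b\leftarrow A$, and call $\mathrm{Add}(b,p)$.
> 3. While $K(A_{i+2})\subseteq4D\,(K(A_i)+\theta K(A))$ for some $i\le b-2$:
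>    - For each $q\in S_{i+1}$ in turn, call $\mathrm{Add}(i,q)$ if $q$ escapes the current $S_i$.
>    - Delete block $i+1$, which is now *absorbed* by block $i$. Renumber the blocks and decrease $b$.
> 4. Return $S_1\cup\dots\cup S_b$.

**Implementation.** The test in line 3 involves polytopes of constant size. The escape test and the shell-kernel condition depend only on the signs of polynomially many bounded-degree polynomials in the $O(1)$ parameters of $L$. A list containing a sample flat for every sign pattern can be generated in polynomial time, with each entry computed from $O(1)$ of the polynomials [4, Chapter 13]. The list can thus be scanned repeatedly without being stored.

One scan decides the escape test. A shell kernel is a hitting set for the sets of nearly closest and nearly farthest points of the listed flats, and we compute it greedily. By Theorem 3, on $n$ points this returns $O(M(\delta)\log(1/\delta)\log n)$ points, using polynomial time and $O(n)$ space.

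## 6 Analysis

We first bound the number of blocks and the number of points added to each block.

**Lemma 4** *There are never more than $G$ blocks.*

**Proof:** Consider the end of an update at time $t$, and let $C_i=K_{a_i}+\theta K_t$. These symmetric convex sets increase with $i$ and lie between $\theta K_t$ and $2K_t$. Since the test in line 3 fails, (2) gives $C_{i+2}\not\subseteq2D\,C_i$ for all $i\le b-2$.

If $K_t=\{0\}$, this forces $b\le2$. Otherwise work in the span of $K_t$, and let $V_i$ be the largest absolute determinant of a basis chosen from $C_i$. In such a maximizing basis, a vector outside $2D\,C_i$ has a coordinate of absolute value greater than $2$. Exchanging it into the basis shows that $V_{i+2}>2V_i$. Since $V_b\le(2/\theta)^DV_1$, we get $b\le2D\log_2(2/\theta)+2$. The next update starts only one more block. □

Say that $p$ is *$\alpha$-covered* by $S$ at time $t$ if, for every $L$, the value $d_L(p)$ is within $\alpha w_t(L)$ of $[\min_Sd_L,\max_Sd_L]$. This remains true when $t$ or $S$ grows, and errors add under composition.

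**Lemma 5** *At most $(1+1/\theta)^D$ points are ever added to a block. While the block exists, each of them is $(\eta/8)$-covered by the set $S_i$ of the block.*

**Proof:** As long as the first assertion holds, the counter has at most $G$ levels. The second assertion then follows from $G\delta=\eta/8$. We prove the first by induction on the additions.

Let the block start at time $a$, let $p_1$ be the first point of the stream, and suppose $q$ is added at time $t$. By line 3 and (2), we can write
$$\varphi(q)-\varphi(p_1)=y+z,\qquad y\in8DK_a,\quad z\in8D\theta K_t.$$
This also holds for the first point of the block, with $z=0$.

Let $q'$ be a point added earlier, with corresponding vectors $y'$ and $z'$. The point $q$ escapes $S_i$, while $q'$ is $(\eta/8)$-covered by $S_i$. By (2), some $L$ satisfies
$$|d_L(q)-d_L(q')|>(\eta/4-\eta/8)\,w_t(L)=\sqrt\beta\,w_t(L).$$
Lemma 1(a) gives $\varphi(q)-\varphi(q')\notin\beta K_t$. On the other hand, $z-z'\in16D\theta K_t=(\beta/2)K_t$. Hence $y-y'\notin(\beta/2)K_t$, and in particular $y-y'\notin(\beta/2)K_a$.

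The translates $y+(\beta/4)K_a$ are therefore disjoint, and they all lie in $(8D+\beta/4)K_a$. Comparing volumes in the span of $K_a$ bounds their number by $(1+32D/\beta)^D=(1+1/\theta)^D$. □

**Theorem 4** *An $\varepsilon$-shell kernel of an insertion-only stream in $\mathbb{R}^d$ can be maintained deterministically using $O(M(\varepsilon)\log^{2d+4}(1/\varepsilon))$ words and $\varepsilon^{-O(1)}$ update time.*

**Proof:** Let $I_i$ be the set of all points added to block $i$. When block $i+1$ is absorbed, each point of $S_{i+1}$ either joins $I_i$ or is $\eta$-covered by $I_i$. By Lemma 5, a point that was $\alpha$-covered by $I_{i+1}$ is now $(\alpha+9\eta/8)$-covered by $I_i$.

The index of the block containing a given input point starts at most at $G$. It never increases, and it drops whenever that block is absorbed. So the point undergoes at most $G-1$ absorptions. It is covered by the output with error at most $(G-1)\cdot9\eta/8+\eta/8\le\varepsilon$.

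There are at most $G^2$ sets in all the counters. By Lemma 5, each is computed from $\varepsilon^{-O(1)}$ points, so each has size $O(M(\delta)\log^2(1/\varepsilon))$. By (1), $M(\delta)=O(G^{2d}M(\varepsilon))$. This gives the space bound, and the time bound follows from Section 5. □

The matching lower bound holds even when only the optimum is required.

**Theorem 5** *(a) A one-pass randomized algorithm that estimates $\mu(P)$ within a factor $1+\varepsilon$, with probability at least $2/3$, uses $\Omega(M(\varepsilon))$ bits. This holds on streams of $\varepsilon^{-O(1)}$ points with $O(\log(1/\varepsilon))$-bit coordinates.*

*(b) Suppose a deterministic one-pass algorithm keeps a subset of its input and always returns a set $Q$ of kept points with $\mu(Q)\ge(1-2\varepsilon)\mu(P)$. Then it must keep $\Omega(M(\varepsilon))$ points.*

**Proof:** Let $R=\sqrt d$ and $\delta=20R\varepsilon$. Take a $\delta$-separated family $(p_i,L_i)$ of size $M(\delta)$, which is $\Omega(M(\varepsilon))$ by (1). Let $B_i$ be a $(\delta/2)$-net, of size $\varepsilon^{-O(1)}$, of the cylinder
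$$\{p_i+u+v:\ u\parallel L_i,\ \|u\|\le R,\ v\perp L_i,\ \|v\|=R\}.$$
The convex hull of $B_i$ contains the ball of radius $R-\delta/2$ around $p_i$. Let $X$ be any subset of the points of the family.

If $p_i\notin X$, then all distances from $X\cup B_i$ to $L_i$ lie in $[\delta,R]$. Hence $\mu(X\cup B_i)\le R-\delta$.

If $p_i\in X$, consider any flat $L$. The convex function $d_L$ has a subgradient of length one at $p_i$. So some $q\in B_i$ has $d_L(q)\ge d_L(p_i)+R-\delta/2$, and therefore $\mu(X\cup B_i)\ge R-\delta/2$.

For (a), round all points to a fixed grid, moving each by at most $\delta/20$. The two cases still differ by a factor of at least $1+6\varepsilon>(1+\varepsilon)^2$. If Alice streams $X$ and Bob streams $B_i$, the algorithm decides whether $p_i\in X$. This is the indexing problem, whose one-way randomized complexity is linear [16].

For (b), stream all points of the family. If some $p_i$ is not kept, continue with $B_i$. Then $\mu(Q)\le R-\delta<(1-2\varepsilon)(R-\delta/2)$, a contradiction. □

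## 7 Separated Families of Hyperplanes

In this section $k=d-1$ and $\kappa=(d+1)/2$. We prove that the exponent in Theorem 2 is sharp.

The framework is that of Cohen, Pohoata, and Zakharov [11]. We pass to a uniform subfamily, record its distribution in a Lipschitz function, and compare a combinatorial count of incidences with a Fourier estimate. The latter is an instance of the high-low method [13]. We prove both estimates in dimension $d$, and then reach a contradiction at a suitable point of differentiability.

**Cells.** Take a $\delta$-separated family. After losing a factor $d$ in its size and permuting coordinates, we may write its points as $(x_i,y_i)\in\mathbb{R}^k\times\mathbb{R}$ and its hyperplanes as $y=y_i+\xi_i\cdot(x-x_i)$, with $|\xi_i|\le1$. Here $|\cdot|$ denotes the maximum norm. The vertical offsets
$$\Delta_{ij}=y_j-y_i-\xi_i\cdot(x_j-x_i)$$
satisfy $|\Delta_{ij}|\ge\delta$ for $i\ne j$. They also satisfy the identity
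$$\Delta_{ij}=\Delta_{is}+\Delta_{sj}+(\xi_s-\xi_i)\cdot(x_j-x_s).\tag{3}$$

For $0<u,v\le1$, we partition the family into *$(u,v)$-cells*. Two members share a cell if three conditions hold:

- their $x$-coordinates lie in the same grid cube of side $u$, with corner $x^0$;
- their slopes lie in the same grid cube of side $v$, with corner $\xi^0$;
- their values $z=y-\xi^0\cdot(x-x^0)$ lie in the same grid interval of length $uv$.

Under the first two conditions, $|\Delta_{ij}-(z_j-z_i)|\le kuv$. This gives two facts.

**(C1)** Members of one cell satisfy $|x_i-x_j|\le u$, $|\xi_i-\xi_j|\le v$, and $|\Delta_{ij}|\le d\,uv$.

**(C2)** If all pairs in a subfamily satisfy $|x_i-x_j|\le\alpha u$, $|\xi_i-\xi_j|\le\alpha'v$, and $|\Delta_{ij}|\le\alpha''uv$, with $\alpha,\alpha',\alpha''\ge1$, then the subfamily meets $O((\alpha\alpha')^k\alpha'')$ cells.

Let $N(u,v)$ be the size of the fullest $(u,v)$-cell. By (C1) and (C2), for $\lambda\ge1$,
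$$N(u/\lambda,v)=O(N(u,v)),\qquad N(u,v)=O(\lambda^dN(u/\lambda,v)),\tag{4}$$
and likewise in $v$. The family has size $\Theta(N(1,1))$. By (C1), $N(u,v)=1$ if $d\,uv<\delta$. Hence, by (4), $N(u,v)=O(1)$ whenever $uv\le\delta$.

**Lemma 6** *Given $m$ partitions of an $n$-element set, let $H=(1+\log_2n)^m$. There is a subset of size at least $n/(2H)$ on which any two nonempty parts of the same partition have sizes within a factor $4mH$.*

**Proof:** Classify the elements by the dyadic sizes of their $m$ parts, and keep the largest class. It has $n_1\ge n/H$ elements. In partition $i$, the parts meeting this class have original sizes in some interval $[s_i,2s_i)$, so there are at most $n/s_i$ of them. Repeatedly empty any such part that has fewer than $n_1s_i/(2mn)$ remaining elements. At most $n_1/2$ elements are removed in total. □

**The limit function.** Suppose that, along a sequence $\delta\to0$, there are $\delta$-separated families of size at least $\delta^{-\kappa-\gamma_0}$, where $\gamma_0>0$ is fixed. Apply Lemma 6 to the $(\delta^a,\delta^b)$-cells for all $a,b\in\{0,1/Z,\dots,1\}$. We let $Z\to\infty$ so slowly that all losses are $\delta^{o(1)}$. From now on $N$ refers to the resulting subfamilies. At these *grid scales*, every nonempty cell has at least $\delta^{o(1)}N(u,v)$ members.

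By (4) and the Arzelà–Ascoli argument, along a subsequence the functions
$$\frac{\log N(\delta^a,\delta^b)}{\log(1/\delta)}+\kappa(a+b)$$
converge uniformly to a Lipschitz function $g$ on the triangle $a,b\ge0$, $a+b\le1$. It satisfies
$$g(0,0)>\kappa,\qquad g(a,b)=\kappa\quad\text{when }a+b=1.\tag{5}$$
We will show that this is impossible. The first step is the Fourier estimate.

**Lemma 7** *Let $Y$ be a finite family of triples $(x_i,y_i,\xi_i)$ with $|x_i|,|\xi_i|\le2$, and put $c_i=y_i-\xi_i\cdot x_i$. Let $\nu\ge1$. Suppose every cube of side $1/\nu$ contains at most $N_1$ of the points $(x_i,y_i)$ and at most $N_2$ of the points $(\xi_i,c_i)$. If $f$ is smooth and supported in $1/2\le|t|\le2$, then*
$$\Big|\int f(t/\nu)\sum_{i,j\in Y}e^{\mathrm it\Delta_{ij}}\,dt\Big|=O\big(\|f\|_{C^2}\,\nu^\kappa\,|Y|\sqrt{N_1N_2}\big).$$

**Proof:** Assume $\|f\|_{C^2}=1$. The integral equals $\sum_iU(\xi_i,c_i)$, where
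$$U(\xi,c)=\sum_j\int f(t/\nu)\,e^{\mathrm it(y_j-\xi\cdot x_j-c)}\,dt.$$
For a multi-index $\alpha$ of order $|\alpha|\le d$, let $U_\alpha=\nu^{-|\alpha|}\partial^\alpha U$. It has the same form as $U$, with bounded coefficients on the terms and with $f_\alpha(t)=t^{|\alpha|}f(t)$ in place of $f$.

Fix a Schwartz function $W\ge0$ on $\mathbb{R}^k$ such that $W\ge1$ on $[-3,3]^k$ and $\widehat W$ has compact support. By Plancherel's theorem in $c$, the integral $\iint W(\xi)|U_\alpha|^2\,d\xi\,dc$ is a sum over $j,j'\in Y$ of bounded multiples of
$$\int|f_\alpha(t/\nu)|^2\,e^{\mathrm it(y_j-y_{j'})}\,\widehat W(t(x_j-x_{j'}))\,dt.$$
Such a term vanishes unless $|x_j-x_{j'}|=O(1/\nu)$. In that case, two integrations by parts bound it by $O(\nu(1+\nu|y_j-y_{j'}|)^{-2})$. The whole sum is therefore $O(\nu|Y|N_1)$.

On a cube $B\subset\mathbb{R}^d$ of side $1/\nu$, the Sobolev inequality gives
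$$\sup_B|U|^2=O\Big(\nu^d\sum_{|\alpha|\le d}\int_B|U_\alpha|^2\Big).$$
Summing over the grid cubes that contain some $(\xi_i,c_i)$ yields $\sum_B\sup_B|U|^2=O(\nu^{d+1}|Y|N_1)$. If $B$ contains $n_B$ of these points, then $\sum_Bn_B^2\le|Y|N_2$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 8** *Let $a,b\ge0$ and $l>0$ satisfy $a+b+2l\le1$, and put $h(r)=\frac12\big(g(a+r,b)+g(a,b+r)\big)$. Then*
$$2h(l)-g(a+l,b+l)\ \le\max_{0\le r\le1-a-b}\big[h(r)-\max(l-r,0)\big].\tag{6}$$

**Proof:** Let $u=\delta^a$, $v=\delta^b$, $\lambda=\delta^{-l}$, and $\Lambda=uv/\delta$. We round $a,b,l$ down to multiples of $1/Z$, which does not affect the limit.

Take a fullest $(u,v)$-cell $E$ and a member $0\in E$. Let $Y$ consist of all members $j$ with $|x_j-x_0|\le2u$, $|\xi_j-\xi_0|\le2v$, and $|\Delta_{0j}|\le3d\,uv$. By (3) and (C1), $Y$ contains every $(u/\lambda,v)$-cell and every $(u,v/\lambda)$-cell that meets $E$. By (3) and (C2), $|Y|=O(|E|)$. We estimate in two ways the number $X$ of pairs $(i,j)\in Y^2$ with $|\Delta_{ij}|\le3d\,uv/\lambda$.

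*Lower bound.* Choose $s\in E$. Choose $i$ in the $(u,v/\lambda)$-cell of $s$, and $j$ in the $(u/\lambda,v)$-cell of $s$. By (3) and (C1), the pair $(i,j)$ is counted by $X$.

Any $s$ that produces a given pair $(i,j)$ satisfies $|\xi_s-\xi_i|\le v/\lambda$, $|x_s-x_j|\le u/\lambda$, and $|\Delta_{is}|\le d\,uv/\lambda$. By (3), two such members $s,s'$ have $|\Delta_{ss'}|=O(uv/\lambda)$. By (C2), they all lie in $O(\lambda)$ cells of type $(u/\lambda,v/\lambda)$. Uniformity at the grid scales now gives
$$\lambda X\ \ge\ \delta^{o(1)}\,|E|\,\frac{N(u/\lambda,v)\,N(u,v/\lambda)}{N(u/\lambda,v/\lambda)}.\tag{7}$$

*Upper bound.* Replace each $(x_j,y_j,\xi_j)$ in $Y$ by
$$\big((x_j-x_0)/u,\ \Delta_{0j}/(uv),\ (\xi_j-\xi_0)/v\big).$$
By (3), the new offsets are $\Delta'_{ij}=\Delta_{ij}/(uv)$, so $|\Delta'_{ij}|\ge1/\Lambda$ for $i\ne j$. In the new coordinates,
$$\Delta'_{ij}=(y_j-y_i)-\xi_i\cdot(x_j-x_i)=(c_j-c_i)+(\xi_j-\xi_i)\cdot x_j.$$
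Thus, by (C2), Lemma 7 applies with $N_1=O(N(u/\nu,v))$ and $N_2=O(N(u,v/\nu))$.

Fix an even smooth function $\psi\ge0$, supported in $[-1,1]$, with integral $1$ and with $\psi\ge1/2$ on $[-1/2,1/2]$. Define
$$J(\tau)=\sum_{i,j\in Y}\tau\psi(\tau\Delta'_{ij})=\frac1{2\pi}\int\widehat\psi(t/\tau)\sum_{i,j\in Y}e^{\mathrm it\Delta'_{ij}}\,dt.$$
For $\lambda'=\lambda/(6d)$ we have $J(\lambda')\ge\lambda'X/2$. Separation gives $J(\Lambda)=\Lambda\psi(0)|Y|$.

To estimate $J(\lambda')-J(\Lambda)$, split the multiplier $\widehat\psi(t/\lambda')-\widehat\psi(t/\Lambda)$ by a smooth dyadic partition of unity. The piece on $|t|\le2$ has size $O(1/\lambda)$, so it contributes $O(|Y|^2/\lambda)$. For $\nu=2,4,\dots$, the piece on $\nu/2\le|t|\le2\nu$ has the form $f_\nu(t/\nu)$, where
$$\|f_\nu\|_{C^2}=O\big(\min\{1,\ \nu/\lambda,\ (\Lambda/\nu)^{\kappa+1}\}\big).$$
Here we used that $\widehat\psi(0)=1$, that $\widehat\psi$ is a Schwartz function, and that $\lambda'\le\Lambda$.

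Apply Lemma 7 to each piece. For $\nu>\Lambda$ we have $N_1,N_2=O(1)$, so these pieces contribute $O(\Lambda^\kappa|Y|)$ in total. The same bound holds for $J(\Lambda)$. We obtain
$$\lambda X=O\Big(|E|\sum_{\nu}\min\{1,\nu/\lambda\}\,\nu^\kappa\sqrt{N(u/\nu,v)\,N(u,v/\nu)}\Big),\tag{8}$$
where $\nu$ runs over the powers of two in $[1,\Lambda]$. The first term of the sum accounts for $|Y|^2/\lambda$, and the last accounts for $\Lambda^\kappa|Y|$.

Compare (7) with (8) and write $\nu=\delta^{-r}$. The sum has $O(\log(1/\delta))$ terms. Taking logarithms and letting $\delta\to0$ gives (6) with $\kappa(a+b)$ subtracted from both sides. □

To contradict (6), we look for a point at which $g$ is differentiable and from which it only decreases along the diagonal direction.

**Lemma 9** *No Lipschitz function on the triangle satisfies both (5) and the conclusion of Lemma 8.*

**Proof:** Let $\gamma=(g(0,0)-\kappa)/2>0$. Let $p_0=(a_0,b_0)$ maximize $g(a,b)+\gamma(a+b)$, and put $z_0=a_0+b_0$. By (5), $z_0<1$. On the whole triangle,
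$$g(a,b)\le g(p_0)-\gamma(a+b-z_0).\tag{9}$$
Let $\ell=(1-z_0)/8$, and let $\tau\in(0,\ell)$ be small.

*Choosing the point.* By the theorems of Rademacher and Fubini, there is a point $p_1=p_0+(s,0)$, with $0<s<\tau$ and $g(p_1)>g(p_0)-\gamma\tau$, such that $g$ is differentiable at $p_1+(t,t)$ for almost every $t\in[0,2\ell]$. On this interval define
$$\phi(t)=g(p_1+(t,t))+\gamma t,\qquad\phi^*(t)=\max_{[t,2\ell]}\phi.$$
By (9), $\phi(t)\le g(p_0)-\gamma t$, and hence $\phi^*(\tau)<\phi^*(0)$. The function $\phi^*$ is Lipschitz, and it is locally constant wherever $\phi^*>\phi$. So $\phi=\phi^*$ on a subset of $[0,\tau]$ of positive measure.

Choose $t$ in this subset such that $g$ is differentiable at $p=(a,b)=p_1+(t,t)$. Define $h$ at $p$ as in Lemma 8, and let $q(r)=g(a+r,b+r)$. Adding a constant to $g$ preserves (6) and (9), so we may assume $g(p)=0$. The choice of $t$ gives
$$q(r)\le-\gamma r\qquad(0\le r\le\ell).\tag{10}$$
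The point $p$ is within $O(\tau)$ of $p_0$. For small $\tau$ we therefore have $g(p_0)<\gamma\ell/2$, and (9) gives
$$h(r)\le-\gamma\ell/2\qquad(\ell\le r\le1-a-b).\tag{11}$$
Note also that $a+b+2\ell\le1$.

*Choosing the scale.* By differentiability, $q(r)=-2\sigma r+o(r)$ and $h(r)=-\sigma r+o(r)$ for some $\sigma$. By (10), $\sigma>0$. Let $\zeta=\min(\sigma,1)/5$. Choose $r_0\in(0,\ell)$ so that both error terms are at most $\zeta r$ in absolute value on $[0,r_0]$. Then choose $l_0\in(0,r_0)$ with $2\sigma l_0\le\gamma r_0$ and $(\sigma+\zeta)l_0<\gamma\ell/2$.

Let $l$ maximize $h$ on $[l_0,1-a-b]$. Then $h(l)\ge-(\sigma+\zeta)l_0$. By (11), $l<\ell$, so (6) applies to $l$. Moreover $q(l)\le-(2\sigma-\zeta)l_0$: this follows from the choice of $r_0$ if $l\le r_0$, and from (10) otherwise. The left side of (6) thus satisfies both
$$2h(l)-q(l)>h(l)\qquad\text{and}\qquad2h(l)-q(l)\ge-3\zeta l_0.$$

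On the right side of (6), a term with $r\ge l_0$ is at most $h(l)$. A term with $r<l_0$ is at most $-(\sigma-\zeta)r-(l_0-r)\le-4\zeta l_0$. Every term is smaller than the left side, a contradiction. □

Lemma 9 rules out the families assumed before (5). Together with Theorem 2, this proves:

**Theorem 6** *For every fixed $d\ge2$ and $k=d-1$, we have $M(\delta)=\delta^{-(d+1)/2+o(1)}$.*

## 8 Applications

We now spell out the bounds in Table 1. For spherical shells, an elementary algorithm avoids the logarithmic factors of Theorem 4.

**Corollary 1** *The minimum-width spherical shell of a stream in $\mathbb{R}^d$ can be $(1+\varepsilon)$-approximated using $O(1/\varepsilon^d)$ words. In the sense of Theorem 5, $\Omega(1/\varepsilon^d)$ bits, or stored points, are necessary.*

**Proof:** The lower bound is Theorem 5 with $k=0$. For the upper bound, apply Theorem 1 to the points $(p,\|p\|^2)\in\mathbb{R}^{d+1}$. This takes $O(\varepsilon^{-d/2}\log(1/\varepsilon))$ words. By Lemma 1(b), it handles all outer radii, and all inner radii with $r\ge R/2$.

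For the remaining case, run the doubling algorithm of [10]. Keep a radius $\rho$, initially zero. Reset it to $\|p-p_1\|$ whenever a new point $p$ has $\|p-p_1\|>2\rho$. After each arrival, keep a maximal $\varepsilon\rho$-separated subset of the stored points and the new point, giving priority to the stored points. This set has size $O(\varepsilon^{-d})$.

A stored point is dropped only when $\rho$ changes, and $\rho$ then more than doubles. So every input point is within $2\varepsilon\rho$ of a stored point. If $r<R/2$, then $\rho\le2R<4w$, and the inner radius is preserved up to $8\varepsilon w$. Rescaling $\varepsilon$ finishes the proof. □

Maldague, Wang, and Zakharov [17] proved that $M(\delta)=O(\delta^{-3+\gamma})$ for lines in $\mathbb{R}^3$, with an absolute constant $\gamma>0$. Combining this with Theorems 2, 4, 5, and 6 gives:

**Corollary 2** *For fixed $d\ge2$, approximating the minimum-width cylindrical shell of a stream within a factor $1+\varepsilon$ requires $\varepsilon^{-(d-1/d)+o(1)}$ bits. It can be done with $O(\varepsilon^{-d}\log^{2d+4}(1/\varepsilon))$ words. The upper bound improves to $\varepsilon^{-3/2-o(1)}$ for $d=2$, and to $O(\varepsilon^{-3+\gamma'})$ for $d=3$, with an absolute constant $\gamma'>0$.*

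In three dimensions, cylindrical shells therefore need polynomially less space than spherical shells.

Finally, call $Q\subseteq P$ *$\varepsilon$-dense in projections* if, for every direction $u$ and every $p\in P$, some $q\in Q$ has $|\langle p-q,u\rangle|$ at most $\varepsilon$ times the width of $P$ along $u$.

**Corollary 3** *For fixed $d\ge2$, a subset that is $\varepsilon$-dense in projections can be maintained over a stream using $\varepsilon^{-(d+1)/2-o(1)}$ words. The exponent is optimal even for static point sets.*

**Proof:** Maintain an $\varepsilon$-shell kernel with $k=d-1$. For the hyperplane $L$ through $p$ with normal $u$, we have $\min_Pd_L=0$, and $w(P,L)$ is at most the width along $u$. So the kernel contains a suitable $q$. Conversely, no point of a $2\sqrt d\,\varepsilon$-separated family can be omitted. Both bounds now follow from Theorem 6. □

Such a subset preserves the gaps in every projection, and the cost of covering it by any number of intervals, up to an additive error of $O(\varepsilon)$ times the width of that projection.

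## 9 Conclusions

We have shown that, up to polylogarithmic factors, the streaming space of shell fitting equals the largest size of a separated family of points and flats. We have also determined its exponent for shells around points and around hyperplanes. For $1\le k\le d-2$, it remains open whether the exponent $(d+1)(d-k)/(d-k+1)$ of Theorem 2 is optimal. The first open case is the cylindrical shell in $\mathbb{R}^3$, where the candidate is $8/3$. We have not tried to optimize the update time.

## References

[1] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 51(4):606–635, 2004.

[2] P. K. Agarwal and H. Yu. A space-optimal data-stream algorithm for coresets in the plane. In *Proc. 23rd Sympos. Comput. Geom.*, pages 1–10, 2007.

[3] A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993, 2012.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

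[5] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformations. *J. Algorithms*, 1:301–358, 1980.

[6] T. Bloom, L. Bos, J.-P. Calvi, and N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.*, 106, 2012.

[7] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *Proc. 48th IEEE Sympos. Found. Comput. Sci.*, 2007.

[8] T. M. Chan. Approximating the diameter, width, smallest enclosing cylinder, and minimum-width annulus. *Internat. J. Comput. Geom. Appl.*, 12:67–85, 2002.

[9] T. M. Chan. Faster core-set constructions and data stream algorithms in fixed dimensions. *Comput. Geom. Theory Appl.*, 35(1–2):20–35, 2006.

[10] M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.*, 33(6):1417–1440, 2004.

[11] A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 240, 2025.

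[12] V. Cohen-Addad, D. P. Woodruff, and S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. In *Proc. 64th IEEE Sympos. Found. Comput. Sci.*, 2023.

[13] L. Guth, N. Solomon, and H. Wang. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.*, 29, 2019.

[14] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[15] Z. Hunter, C. Pohoata, J. Verstraëte, and S. Zhang. Large point-line matchings and small Nikodym sets. Preprint, 2026.

[16] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8:21–49, 1999.

[17] D. Maldague, H. Wang, and D. Zakharov. Heilbronn's triangle problem in three dimensions. Preprint, 2025.

[18] C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026.

[19] H. Zarrabi-Zadeh. An almost space-optimal streaming algorithm for coresets in fixed dimensions. *Algorithmica*, 60(1):46–59, 2011.
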